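# A sharp complexity threshold for the production-transportation problem with stochastic demand and random concave production costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holmberg and Tuy found experimentally that the production-transportation problem with convex shortage costs and concave production costs is easy when either kind of cost dominates, and hard in between. We study this phenomenon on arbitrary networks, with each production cost multiplied by a random factor of bounded density. The deciding quantity is the spectral radius $\kappa$ of a matrix that compares the competition between factories with the dispersion of their costs.

If $\kappa$ is bounded by a constant below 1, then for each fixed $\varepsilon$ polynomially many convex subproblems give a solution with a certified error bound. The mean of this bound is at most $\varepsilon$ times the expected cost of running all factories at capacity. For fixed charges with comparable density bounds, quasi-polynomially many subproblems give the exact optimum with high probability. If in addition the capacities do not bind, a randomized method does so in polynomial time, with no sparsity assumption. If the bound on $\kappa$ is any constant above 1, no such approximation scheme exists unless NP = RP, even for uncapacitated fixed charges. We deduce an easy-hard-easy pattern, with both transition points exact, for a class of plant location problems.

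**Key words.** transportation – d.c. functions – facility location – random costs – correlation decay – computational threshold

*Mathematics Subject Classification (2020):* 90C26, 90B06, 90C60

## 1. Introduction

When stochastic demand and economies of scale are both added to the transportation problem, its objective function becomes a difference of convex functions. Holmberg and Tuy [12] solved this problem by branching on the outputs of the factories, with bounds taken from convex stochastic transportation problems. Their tests used random production costs, and showed that size is a poor predictor of difficulty. As the production costs were scaled up, problems of one size were first easy, then hard, and then easy again.

Worst-case theory does not account for this. Polynomial algorithms for concave production-transportation problems are known when the number of factories is fixed [20]. Otherwise the problem contains plant location, and even the metric case has no approximation scheme unless P = NP, see [15]. Very small random perturbations of the costs do not remove strong NP-hardness [4]. Large ones are known to help for certain discrete problems on graphs of bounded degree [7], but the known conditions for easiness and for hardness do not meet.

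In this paper we determine the boundary. Let $J_{ik}$ measure how much factory $k$ can reduce the value of factory $i$. Let $\rho_i$ bound the density of the cost of running factory $i$ at capacity, and let $\kappa$ be the spectral radius of the matrix $(\rho_iJ_{ik})$. Apart from the production costs, all data may be chosen by an adversary. For instances with $\kappa\le\bar\kappa$, where $\bar\kappa$ is a constant, we prove the following.

- If $\bar\kappa<1$, the problem with capacities and general concave costs has an additive approximation scheme, which solves polynomially many convex subproblems for each fixed accuracy (Theorem 1).
- If $\bar\kappa<1$ and the $\rho_i$ are within polynomial factors of each other, the uncapacitated problem with fixed charges can be solved exactly, with high probability, in polynomial time (Theorem 2). This holds more generally for minimizing a polynomial in 0-1 variables with a random linear part.
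- If $\bar\kappa>1$, there is no polynomial time additive approximation scheme unless NP = RP. This holds for fixed charges, and for costs $b_iz_i^a$, $0<a<1$, on instances where each factory is optimally closed or run at capacity (Theorem 3).

The algorithms treat the output of one factory as a parameter and bound the response of the others recursively. These bounds do not depend on the cost of the first factory, so the resulting uncertainty about its output can be integrated exactly over that cost. This gives a contraction with factor $\kappa$. Polynomial time for the exact problem requires a further step, in which only a random sample of the undecided competitors is examined in depth.

The paper has 9 sections. Section 2 states the problem and defines $\kappa$. The general method is given in Section 3 and its convergence in Section 4. Section 5 treats the uncapacitated problem, and Section 6 proves hardness. Earlier methods are discussed in Section 7, the easy-hard-easy pattern is derived in Section 8, and Section 9 concludes.

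## 2. The problem

There are $m$ factories and $n$ customers. Factory $i$ produces $z_i$ units, customer $j$ receives $y_j$ units, and $x_{ij}$ units are sent from $i$ to $j$ at unit cost $c_{ij}\ge0$. The problem of [12] is

$$
\begin{aligned}
v^*=\min\ &\textstyle\sum_{i,j}c_{ij}x_{ij}+\sum_i g_i(z_i)+\sum_j f_j(y_j)\\
\text{s.t. }&\textstyle\sum_i x_{ij}=y_j,\quad \sum_j x_{ij}=z_i\le S_i,\quad x_{ij}\ge0\qquad\forall i,j .
\end{aligned}\qquad\text{[P]}
$$

The expected penalty $f_j$ is convex and continuous on $[0,\infty)$. The standard example is $f_j(y)=E[\xi_j(d_j-y)^++h_j(y-d_j)^+]$, with random demand $d_j$, shortage cost $\xi_j$ and holding cost $h_j$.

We write $g_i=b_i\gamma_i$, where $\gamma_i$ is concave and nondecreasing, $\gamma_i(0)=0$ and $\gamma_i(S_i)=1$. Linear production costs can be included in $c_{ij}$. The vector $b\ge0$ is random with finite mean, and is revealed before the problem is solved. We assume that

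$$
\text{given the other components of } b,\ \ b_i \text{ has a density bounded by }\rho_i. \tag{1}
$$

Independence is not required. The costs used in the tests of [12] are of this form.

Let $\varphi(Z)$ be the optimal value of the convex *stochastic transportation problem*

$$
\varphi(Z)=\min\Big\{\sum_{i,j}c_{ij}x_{ij}+\sum_jf_j\Big(\sum_ix_{ij}\Big):\ \sum_jx_{ij}\le Z_i\ \forall i,\ x\ge0\Big\}.\qquad\text{[STP]}
$$

Efficient methods for it are available [11]. In Sections 3 and 4 we measure work by the number of such problems solved.

It is convenient to use $w_i=\gamma_i(z_i)$ as variables. Let $R_i=\gamma_i([0,S_i])$. This set consists of 0 and an interval with right endpoint 1, and equals $\{0,1\}$ for a fixed charge. Put

$$
Z_i(t)=\max\{z\in[0,S_i]:\gamma_i(z)\le t\},\qquad \Phi(w)=\varphi(Z_1(w_1),\dots,Z_m(w_m)).
$$

The last assertion of the next proposition is classical, compare [17, 19].

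**Proposition 1.** *Problem* [P] *is equivalent to*

$$
\min\{\Phi(w)+bw:\ w\in R_1\times\dots\times R_m\}.\qquad[\mathrm P^*]
$$

*The function $\Phi$ is nonincreasing and supermodular.*

*Proof.* A feasible solution of [P] costs at least $\Phi(w)+bw$ for $w_i=\gamma_i(z_i)$. Conversely, an optimal solution of the [STP] defining $\Phi(w)$ costs at most $\Phi(w)+bw$ in [P]. Monotonicity is clear.

By Lagrangean duality, $\varphi(Z)=\sup_{u\ge0}L(u,Z)$ for $0\le Z\le S$, where

$$
L(u,Z)=\sum_j\min_i\psi_j(c_{ij}+u_i)-uZ,\qquad \psi_j(c)=\min\Big\{cy+f_j(y):0\le y\le\sum_iS_i\Big\}.
$$

Each $\psi_j$ is nondecreasing, and a minimum of nondecreasing functions of single variables is supermodular. Together with the rearrangement inequality this gives

$$
L(u\wedge u',Z\vee Z')+L(u\vee u',Z\wedge Z')\ge L(u,Z)+L(u',Z').
$$

Taking suprema shows that $\varphi$ is supermodular. So is $\Phi$, since the $Z_i$ are nondecreasing. □

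If the minimum in [P\*] is known to be attained on $\{0,1\}^m$ for every possible $b$, we replace each $R_i$ by $\{0,1\}$ and call the problem *binary*. This covers fixed charges, and also problems where each factory is optimally closed or run at capacity.

**Definition 1.** *For $i\ne k$, let $J_{ik}$ be the smallest number such that*

$$
0\le\Phi(t',s')-\Phi(t,s')-\Phi(t',s)+\Phi(t,s)\le J_{ik}(t'-t)(s'-s)\tag{2}
$$

*for all $t<t'$ in $R_i$ and $s<s'$ in $R_k$. Here only coordinates $i$ and $k$ are shown, and the others are fixed arbitrarily. Put $J_{ii}=0$. The* competition number *$\kappa$ is the spectral radius of $A=(\rho_iJ_{ik})$, with $\kappa=\infty$ if some $J_{ik}$ is infinite.*

In a binary problem, $J_{ik}$ is the largest amount by which opening $k$ can reduce the saving from opening $i$. Always $\kappa\le\max_i\rho_i\sum_kJ_{ik}$.

We shall use the notation

$$
\|x\|^2=\sum_i x_i^2/\rho_i,\qquad \Gamma=\sum_iE[b_i],\qquad \bar m=\Big(\sum_i\rho_i\Big)^{1/2}\Big(\sum_i1/\rho_i\Big)^{1/2}.
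$$

Note that $m\le\bar m\le m(\max\rho_i/\min\rho_i)^{1/2}$. Since $J$ is symmetric, $A$ is self-adjoint for the inner product of this norm. Also $E[b_i]\ge1/(2\rho_i)$ by (1). With the Cauchy–Schwarz inequality we get

$$
\|Ax\|\le\kappa\|x\|,\qquad \|\mathbf 1\|^2\le2\Gamma,\qquad \sum_i x_i\le\bar m\,\|x\|/\|\mathbf 1\|.\tag{3}
$$

*Remark 1.* Suppose that $\gamma_i(z)=(z/S_i)^{a_i}$ with $0<a_i\le1$, and that each $f_j'$ has Lipschitz constant $L$. Scaling the $i$th row of an optimal flow by $1\pm h/Z_i$ shows that the second differences of $\varphi$ along each axis are at most $Lh^2$. As $\varphi$ is convex, its mixed second derivatives are then at most $L$, so $J_{ik}\le LS_iS_k/(a_ia_k)$. For the standard penalty, $f_j''$ is $\xi_j+h_j$ times the demand density. Hence $\kappa$ is finite when the demand densities are bounded, and tends to zero with their bound.

## 3. Solution method

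Fix an integer $N\ge2$, and let $W_i=R_i\cap\{0,1/N,\dots,1\}$ and $W=W_1\times\dots\times W_m$. Rounding an optimal $w$ upwards gives

$$
v^*\le\min_{w\in W}\{\Phi(w)+bw\}\le v^*+\frac1N\sum_ib_i.\tag{4}
$$

From now on we keep only the values of $\Phi$ on $W$, and extend them to $[0,1]^m$ by multilinear interpolation between consecutive points of the $W_i$. On each grid box, the mixed derivatives of the extension are averages of the difference quotients in (2). So (2) holds on the whole cube. We write $\Phi(t,w_{-i})$ for the value obtained when coordinate $i$ of $w$ is replaced by $t$.

**Definition 2.** *A* slab *$M$ consists of a set $Q$ of factories and, for each $k\in Q$, an interval $I_k$ of the form $[(l-1)/N,l/N]$. A point $w$ is a* solution of $M$ *if $w_k\in I_k$ for $k\in Q$, and the other coordinates minimize $\Phi(w)+\sum_{i\notin Q}b_iw_i$ over $\prod_{i\notin Q}W_i$ with the coordinates in $Q$ held fixed. For $i\notin Q$, the slab $M_{i,l}$ is obtained by adding $i$ to $Q$ with $I_i=[(l-1)/N,l/N]$.*

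The coordinates in $Q$ are parameters and are not optimized. The solutions of the empty slab are the minimizers in (4). The following procedure returns a rectangle $[p,q]$.

**Algorithm 1.** Reduce$(M,d)$.

(i) For $k\in Q$ set $[p_k,q_k]=I_k$. If $d=0$, set all other sides equal to $[0,1]$ and return. Otherwise perform (ii)–(iv) for each $i\notin Q$.

(ii) For $l=1,\dots,N$ compute $[p^l,q^l]=$ Reduce$(M_{i,l},d-1)$.

(iii) Set $\Lambda^+(0)=\Lambda^-(0)=0$. For $t=(l-1)/N$ and $t'=l/N$, $l=1,\dots,N$, set

$$
\begin{aligned}
\Lambda^+(t')&=\Lambda^+(t)+\Phi(t',q^l_{-i})-\Phi(t,q^l_{-i}),\\
\Lambda^-(t')&=\Lambda^-(t)+\Phi(t',p^l_{-i})-\Phi(t,p^l_{-i}).
\end{aligned}
$$

(iv) Let $p_i$ be the smallest minimizer of $\Lambda^+(t)+b_it$ over $W_i$. Let $q_i$ be the largest minimizer of $\Lambda^-(t)+b_it$ over $W_i$.

The algorithm needs no knowledge of $J$ or of the distribution of $b$.

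**Proposition 2.** *For every real vector $b$, the rectangle* Reduce$(M,d)$ *contains all solutions of $M$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $w$ be a solution of $M$ and let $i\notin Q$. Keep the coordinates in $Q$ fixed, set coordinate $i$ equal to $t$, and let $C(t)$ be the minimum of $\Phi+\sum_{k\notin Q\cup\{i\}}b_kw_k$ over the remaining coordinates. Then $w_i$ minimizes $C(t)+b_it$ over $W_i$.

Let $t=(l-1)/N$ and $t'=l/N$, and let $u$ and $u'$ attain $C(t)$ and $C(t')$. Then

$$
\Phi(t',u'_{-i})-\Phi(t,u'_{-i})\le C(t')-C(t)\le\Phi(t',u_{-i})-\Phi(t,u_{-i}).
$$

Both $u$ and $u'$ are solutions of $M_{i,l}$, so they lie in $[p^l,q^l]$. By the first inequality in (2), the functions $\Lambda^+-C$ and $C-\Lambda^-$ are therefore nondecreasing on the grid.

For $t\in W_i$ with $t<p_i$ it follows that

$$
C(t)-C(p_i)\ge\Lambda^+(t)-\Lambda^+(p_i)>b_i(p_i-t).
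$$

Hence $w_i\ge p_i$. In the same way $w_i\le q_i$. □

To obtain a solution and a lower bound, apply Algorithm 1 to the empty slab, and form the separable function

$$
\Phi_0(w)=\Phi(p)+\sum_i\big(\Phi(w_i,p_{-i})-\Phi(p)\big).
$$

Let $\hat w$ minimize $\Phi_0(w)+bw$ over $W\cap[p,q]$, which can be done one coordinate at a time. Put

$$
\overline v=\Phi(\hat w)+b\hat w,\qquad \underline v=\Phi_0(\hat w)+b\hat w-\frac1N\sum_ib_i.
$$

**Proposition 3.** *We have $\underline v\le v^*\le\overline v$, and*

$$
\overline v-\underline v\le\tfrac12(q-p)^TJ(q-p)+\frac1N\sum_ib_i.
$$

*Proof.* Raising the coordinates from $p$ to $w\ge p$ one at a time and using (2) gives

$$
0\le\Phi(w)-\Phi_0(w)\le\sum_{i<k}J_{ik}(w_i-p_i)(w_k-p_k).
$$

The claims now follow from (4) and Proposition 2. □

## 4. Convergence

The rate of convergence rests on an exact identity.

**Lemma 1.** *The functions $\Lambda^\pm$ computed for factory $i$ do not depend on $b_i$, and*

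$$
\int_{-\infty}^{\infty}(q_i-p_i)\,db_i=\Lambda^+(1)-\Lambda^-(1).
$$

*Proof.* A call of Reduce never reads $b_k$ for $k\in Q$, so the calls in step (ii) do not read $b_i$.

Let $G^\pm(b_i)=\min_{t\in W_i}\{\Lambda^\pm(t)+b_it\}$. These functions are piecewise linear. Except at finitely many points, the derivative of $G^+$ is $p_i$ and that of $G^-$ is $q_i$. For large $b_i$ both minima are attained at $t=0$, so $G^--G^+=0$. For large $-b_i$ both are attained at $t=1$, so $G^--G^+=\Lambda^-(1)-\Lambda^+(1)$. Integration gives the identity. □

**Theorem 1.** *Assume* (1) *and $\kappa\le\bar\kappa<1$. With depth $d\ge1$, the method solves $O((2mN)^d)$ problems of the form* [STP], *and*

$$
E[\overline v-\underline v]\le\Big(\bar\kappa^{\,d}+\frac2{N(1-\bar\kappa)}\Big)\Gamma.\tag{5}
$$

*Moreover, for fixed $\bar\kappa$ and $0<\varepsilon\le1/2$:*

*(a) An expected gap of at most $\varepsilon\Gamma$ is reached with $(m/\varepsilon)^{O(\log(1/\varepsilon))}$ subproblems.*

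*(b) If the problem is binary, then with $(\bar m/\varepsilon)^{O(\log(\bar m/\varepsilon))}$ subproblems we obtain $p=q$ with probability at least $1-\varepsilon$. Whenever this happens, $p$ is an exact optimal solution of* [P\*].

*Proof.* There are at most $2(mN)^{d-1}$ calls of positive depth, and each uses at most $4mN$ values of $\Phi$. At each of these points at most $d$ coordinates lie outside their sets $W_i$, so the value is an average of at most $2^d$ optimal values of [STP]. The final step needs $O(mN)$ more. This proves the count.

Let $e_d(i)$ be the maximum, over all slabs, of $E[q_i-p_i]$ at depth $d$. For $i\in Q$ the width is $1/N$. For $i\notin Q$, Proposition 2 shows that the integrand in Lemma 1 is nonnegative. So (1), Lemma 1 and (2) give

$$
E[q_i-p_i]\le\rho_iE[\Lambda^+(1)-\Lambda^-(1)]\le\frac{\rho_i}N\sum_{l=1}^N\sum_kJ_{ik}E[q^l_k-p^l_k].
$$

Thus $e_d\le Ae_{d-1}+\mathbf 1/N$ and $e_0\le\mathbf 1$. By (3),

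$$
\|e_d\|\le\theta\|\mathbf 1\|,\qquad\theta=\bar\kappa^{\,d}+\frac1{N(1-\bar\kappa)}.
$$

Let $x=q-p\in[0,1]^m$ for the empty slab. Then $x^TJx\le\kappa\|x\|^2\le\sum_ix_i/\rho_i$. The expectation of the last sum is at most $\|e_d\|\,\|\mathbf 1\|\le2\theta\Gamma$. Proposition 3 now gives (5). Part (a) follows with $d=\lceil\ln(2/\varepsilon)/(1-\bar\kappa)\rceil$ and $N=\lceil4/(\varepsilon(1-\bar\kappa))\rceil$.

In a binary problem $x\in\{0,1\}^m$, so $P(p\ne q)\le\sum_ie_d(i)\le\theta\bar m$ by (3). Choose $d$ and $N$ as before, with $\varepsilon/\bar m$ in place of $\varepsilon$. Since $W_i=R_i$, Proposition 2 shows that $p$ is optimal when $p=q$. □

*Remark 2.* Let $\beta_i$ be the minimum of $(\Phi(t,\mathbf 1_{-i})-\Phi(\mathbf 1))/(1-t)$ over $t\in W_i\setminus\{1\}$. If $b_i<\beta_i$, step (iv) always gives $p_i=q_i=1$. Hence the density bound is needed only on $[\beta_i,\infty)$, provided that $\Gamma$ is replaced by $\sum_i(E[b_i]+1/\rho_i)$. In this form Theorem 1 also covers production costs that are usually too small to matter.

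## 5. A polynomial method for the uncapacitated problem

Suppose that all $g_i$ are fixed charges. The saving from serving customer $j$ by factory $i$ is

$$
\sigma_{ij}=f_j(0)-\min_{y\ge0}\{c_{ij}y+f_j(y)\}\ge0.
$$

We call the problem *uncapacitated* if these minima are attained at points $y_{ij}$ with $\sum_jy_{ij}\le S_i$. We then regard the $\sigma_{ij}$ as the input. Each customer uses its best open factory, so

$$
\Phi(w)=\sum_j\big(f_j(0)-\max_i\sigma_{ij}w_i\big),\qquad J_{ik}=\sum_j\min(\sigma_{ij},\sigma_{kj})\quad(i\neq k).\tag{6}
$$

In particular, $\kappa$ can be computed directly from the data.

Put $u_i=1-w_i$, and order the savings of one customer as $\sigma_{(1)}\ge\dots\ge\sigma_{(m)}\ge\sigma_{(m+1)}=0$. The maximum in (6) equals $\sigma_{(1)}-\sum_l(\sigma_{(l)}-\sigma_{(l+1)})u_{(1)}\cdots u_{(l)}$. Up to a constant, the problem therefore has the form

$$
\min_{u\in\{0,1\}^m}\ \sum_{e\in\mathcal E}r_e\prod_{k\in e}u_k-\sum_ib_iu_i,\qquad\text{[B]}
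$$

where $\mathcal E$ is a family of at most $mn$ sets and $r_e>0$.

We treat [B] for any explicitly listed family, with nonzero $r_e$ and with $b_i$ of either sign. For [B] we define $\kappa$ from

$$
J_{ik}=\sum_{e\ni i,k}|r_e|\quad(i\ne k),\qquad J_{ii}=0,
$$

which agrees with (6).

Exact solution requires depth of order $\log\bar m$. For polynomial time, the recursion must thus branch by only a constant factor per level, however many competitors a factory has.

A *node* $\nu$ consists of a set $Q$, fixed numbers $u_k\in[0,1]$ for $k\in Q$, and an index $i\notin Q$. For $s\in[0,1]$ set $u_i=s$, and let $C(s)$ be the minimum of

$$
\sum_er_e\prod_{k\in e}u_k-\sum_{k\notin Q\cup\{i\}}b_ku_k
$$

over the remaining binary variables. Let $u(s)$ be the lexicographically first minimizer, and put $V(\nu)=C(1)-C(0)$. When the variables in $Q$ are held fixed, every minimizer of [B] has $u_i=1$ if $b_i>V(\nu)$, and $u_i=0$ if $b_i<V(\nu)$.

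The function $C$ is a minimum of finitely many affine functions. Integrating its derivative gives

$$
V(\nu)=\int_0^1\sum_{e\ni i}r_e\prod_{k\in e\setminus\{i\}}u_k(s)\,ds.
$$

Let $V_0$ be the contribution of the sets $e\subseteq Q\cup\{i\}$, which is known. For any other $e\ni i$ and any $s\in[0,1]$, we call $(e,s)$ a *particle*. Its *children* are the nodes obtained by adding $i$ to $Q$ with value $s$ and choosing an index $k\in e\setminus(Q\cup\{i\})$. The *true value* of this child is $u_k(s)$.

Let $\mu$ be the measure $|r_e|\,ds$ on the particles. Then

$$
V(\nu)=V_0+\int Y\,d\mu,\qquad Y(e,s)=\operatorname{sign}(r_e)\prod_{k\in e\setminus\{i\}}u_k(s).\tag{7}
$$

We have $Y^-\le Y\le Y^+$, where $[Y^-,Y^+]$ is $[0,1]$ if $r_e>0$ and $[-1,0]$ if $r_e<0$.

Assume $\kappa\le\bar\kappa<1$. Put $\delta=(1-\bar\kappa)/2240$ and $N_j=\lceil\delta^{-3j}\rceil$. Let $n_j$ be the least odd integer with $\exp(-n_j/8)\le\delta^{2j}$.

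The next procedure returns numbers $L$ and $U$ intended to enclose $V(\nu)$. It maintains a collection of particles with weights $\omega$, whose children are initially *unsettled*. A particle is *live* as long as it has an unsettled child.

**Algorithm 2.** Estimate$(\nu,d)$.

If $d=0$, return $L=V_0+\int Y^-d\mu$ and $U=V_0+\int Y^+d\mu$. Otherwise perform (i) and (ii) in each of the stages $j=d,d-1,\dots,1$, and then (iii).

(i) *Sampling.* If $j=d$, let $H_d$ be the $\mu$-integral of the number of children. For each $e\ni i$ not contained in $Q\cup\{i\}$, create $N_d$ particles $(e,s)$ with independent uniform $s$ and weight $|r_e|/N_d$.

If $j<d$, let $H_j$ be the sum, over the live particles, of the weight times the number of unsettled children. Keep each live particle independently with probability $\min(1,N_j\omega/H_j)$, and divide its weight by this probability. Particles that are not live are left unchanged.

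(ii) *Queries.* For each unsettled child $\nu'$ of each particle, run Estimate$(\nu',d-j)$ independently $n_j$ times. Let $L'$ and $U'$ be the medians of the lower and the upper outputs, and let $k$ be the index of $\nu'$. Settle the child at 1 if $b_k>U'$, and at 0 if $b_k<L'$.

(iii) *Output.* Let $X$ be $V_0$ plus the weighted sum of the values $Y$ of the particles that are not live, computed from the settled values. Return

$$
L=X+\sum_{\rm live}\omega Y^--2D,\qquad U=X+\sum_{\rm live}\omega Y^++2D,\qquad\text{where } D=\sum_{j=1}^d\delta^jH_j.
$$

For the analysis we introduce tolerances that depend on $b$, but not on the random choices of the algorithm. They are never computed.

Call every node *$(-1)$-critical*. Suppose that $\ell$-critical nodes have been defined for all $\ell<d$. For a node $\nu$ with index $i$, let $t_\ell$ be the $\mu$-integral of the number of $\ell$-critical children. Let $\chi$ be the indicator that a particle has a $(d-1)$-critical child. Put

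$$
T_d^\pm=\int|Y^\pm-Y|\,\chi\,d\mu+140\sum_{j=1}^d\delta^jt_{d-1-j}.\tag{8}
$$

Call $\nu$ *$d$-critical* if $V-T_d^-\le b_i\le V+T_d^+$, where $V=V(\nu)$. A pair $(L,U)$ is *good* at depth $d$ if

$$
V-T_d^-\le L\le V\le U\le V+T_d^+.
$$

**Lemma 2.** *For every $b$, $\nu$ and $d$, the output of* Estimate$(\nu,d)$ *is good with probability at least $3/4$.*

*Proof.* For $d=0$ the output is always good, by (7) and (8). Let $d\ge1$, and assume the lemma for smaller depths.

Say that a query *fails* if its pair of medians is not good. The medians are good whenever more than half of the runs are good. By Hoeffding's inequality, a query in stage $j$ therefore fails with probability at most $\delta^{2j}$. A query that does not fail never assigns a false value, and it settles the child unless the child is $(d-j)$-critical.

Step (i) preserves the conditional expectation of $\sum\omega h$ for any bounded function $h$ of a particle and its current state. In stage $d$, the sum before sampling is to be read as $\int h\,d\mu$. If $|h|\le1$, the conditional variance is at most $H_j^2/N_j$. Indeed, it is at most $\sum_er_e^2/N_d$, summed over the sampled sets, in stage $d$, and at most $\sum_{\rm live}\omega H_j/N_j$ in a later stage.

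Let $\hat Y$ be the value of a particle computed from the assigned values of its settled children and the true values of the others. We consider the three functions

$$
\hat Y,\qquad h^+=|Y^+-\hat Y|\chi,\qquad h^-=|Y^--\hat Y|\chi.
$$

Step (ii) changes them only on particles with a failing query, and then by at most 1. Let $B_j$ be the total weight of these particles in stage $j$. Its expectation, given the earlier stages, is at most $\delta^{2j}H_j$.

By the inequalities of Markov and Chebyshev, the following holds with probability at least $1-4\sum_{j\ge1}\delta^j\ge1-8\delta$: in every stage, $B_j$ and the absolute values of the three sampling errors are all at most $\delta^jH_j$. In that event, after the last stage,

$$
\Big|V_0+\sum\omega\hat Y-V\Big|\le2D,\qquad\sum\omega h^\pm\le\int|Y^\pm-Y|\chi\,d\mu+2D.\tag{9}
$$

A particle with $\chi=0$ that is still live had a failing query in stage 1. Such particles have total weight at most $B_1\le D$. Hence

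$$
0\le\sum_{\rm live}\omega(Y^+-\hat Y)\le\int|Y^+-Y|\chi\,d\mu+3D.
$$

Now $U=V_0+\sum\omega\hat Y+\sum_{\rm live}\omega(Y^+-\hat Y)+2D$, so (9) gives

$$
V\le U\le V+\int|Y^+-Y|\chi\,d\mu+7D.\tag{10}
$$

The corresponding inequalities for $L$ follow in the same way.

It remains to bound $D$. We have $H_d=t_{-1}$. For $j<d$, a child that is unsettled after stage $j+1$ is either $(d-1-j)$-critical or had a failing query in that stage. Since sampling preserves expectations,

$$
E[H_j]\le t_{d-1-j}+\delta^{2j+2}E[H_{j+1}].
$$

Multiplying by $\delta^j$ and summing gives $E[D]\le\sum_j\delta^jt_{d-1-j}+E[D]/2$. By Markov's inequality, $D\le20\sum_j\delta^jt_{d-1-j}$ with probability at least $0.9$. By (8) and (10), the output is good with probability at least $0.9-8\delta\ge3/4$. □

**Theorem 2.** *Fix $\bar\kappa<1$, and assume* (1) *and $\kappa\le\bar\kappa$. For $0<\varepsilon\le1/2$, a randomized algorithm finds an exact optimal solution of* [B] *with probability at least $1-\varepsilon$, taken over $b$ and its own random choices. For every $b$, its expected number of arithmetic operations and uniform random draws is polynomial in $|\mathcal E|$, $\bar m$ and $1/\varepsilon$. In particular, this applies to the uncapacitated problem.*

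*Proof.* Let $\pi_d(i)$ be the supremum, over the nodes with index $i$, of the probability of being $d$-critical. Thus $\pi_{-1}=\mathbf 1$.

By induction on $d$, the criticality of a node depends only on the $b_k$ with $k\notin Q$, and $V$ and $T_d^\pm$ depend only on those with $k\notin Q\cup\{i\}$. So by (1), a node is $d$-critical with probability at most $\rho_iE[T_d^++T_d^-]$. Moreover,

$$
|Y^+-Y|+|Y^--Y|=1,\qquad\int\chi\,d\mu\le t_{d-1},\qquad E[t_\ell]\le\sum_kJ_{ik}\pi_\ell(k).
$$

Hence

$$
\pi_d\le A\Big(\pi_{d-1}+280\sum_{j=1}^d\delta^j\pi_{d-1-j}\Big).
$$

Put $\lambda=(1+\bar\kappa)/2\ge1/2$. If $\|\pi_\ell\|\le\lambda^{\ell+1}\|\mathbf 1\|$ for all $\ell<d$, then

$$
\|\pi_d\|\le\bar\kappa\lambda^d\Big(1+280\sum_{j\ge1}(2\delta)^j\Big)\|\mathbf 1\|\le\lambda^d(\bar\kappa+1120\,\delta)\|\mathbf 1\|=\lambda^{d+1}\|\mathbf 1\|.
$$

By induction and (3), $\sum_i\pi_d(i)\le\lambda^{d+1}\bar m$. This is at most $\varepsilon/2$ for some $d=O(\log(\bar m/\varepsilon))$.

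For each of the $m$ nodes with $Q=\emptyset$, run Estimate at this depth $O(\log(m/\varepsilon))$ times, and compare $b_i$ with the medians. By Lemma 2, all medians are good with probability at least $1-\varepsilon/2$. If they are, and none of these nodes is critical, the comparisons determine the optimal solution.

Let $C_d$ be the supremum of the expected work of a call of depth $d$. A stage $j<d$ makes at most $N_j$ queries in expectation. Stage $d$ makes at most $m|\mathcal E|N_d$ queries, all of depth 0. Choose a constant $K$, depending only on $\bar\kappa$, with $jN_jn_j\le K^j$ for all $j$. For a suitable polynomial $\Pi$ in $m$ and $|\mathcal E|$,

$$
C_d\le K^d\,\Pi+\sum_{j=1}^{d-1}K^jC_{d-j}.
$$

Induction gives $C_d\le(3K)^d\,\Pi$, which is polynomial for the chosen depth. □

*Remark 3.* For rational $r_e$ and $\bar\kappa$, exact real arithmetic is not needed. The weights are then rational numbers of polynomial length. Each $b_k$ is compared only with quantities that do not depend on it, and even without the thinning in step (i) there are only quasi-polynomially many of these. By (1), truncating $b$ and the random numbers to polynomially many digits changes the outcome with exponentially small probability.

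## 6. Hardness above the threshold

We use the following consequence of the APX-hardness of maximum cut in cubic graphs [1]. There is $\varepsilon_0>0$ such that it is NP-hard, given a cubic graph with $n_0$ vertices, to find a cut within $\varepsilon_0n_0$ edges of the maximum.

In this section the $b_i$ are independent and nonnegative, with a common distribution function $F$ of finite mean. We assume that their binary digits can be generated in polynomial time. An algorithm may read as many digits as it likes.

**Theorem 3.** *Suppose that $F$ is continuously differentiable near a point $t_0$, and that $\bar J$ satisfies*

$$
\bar JF'(t_0)>1,\qquad \tau_0:=t_0-\bar J(1-F(t_0))\ge0.\tag{11}
$$

*Consider the instances whose matrix $J$ has row sums at most $\bar J$, in either of the following classes.*

*(a) Uncapacitated problems in which each factory has a customer of its own with saving at least $\tau_0$.*

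*(b) Binary problems with $S_i=1$ and $g_i(z)=b_iz^a$, for a fixed $a\in(0,1)$. Here we assume that $b_i\ge\bar J/(1-a)$ almost surely.*

*There is $\varepsilon>0$ such that, unless* NP = RP, *no randomized polynomial time algorithm finds, on every such instance, a feasible solution of cost at most $v^*+\varepsilon m$ with probability at least $1/2$.*

The conditions other than $\bar JF'(t_0)>1$ can always be met by adding a constant to the $b_i$. Given $\bar\kappa>1$, take $\bar J=\bar\kappa$, and let $b_i$ be uniform on an interval of length 1 far enough from the origin. Then $\kappa\le\bar\kappa$ and $\Gamma$ is proportional to $m$. So the constant 1 in Theorems 1 and 2 cannot be increased. By taking $t_0$ at the mode, we see that it is also sharp for a suitable translate of every continuous density of the above kind that attains its maximum.

*Proof.* We first construct a gadget with two optimal states, then join copies of it according to a cubic graph, and finally realize the result as an instance of [P].

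*The gadget.* Let $\Theta(\alpha)=\int_0^{1-\alpha}F^{-1}(t)\,dt$, where $F^{-1}$ is the quantile function. In a large group of factories, this is the cost per factory of opening all but the most expensive fraction $\alpha$. The function $\Theta$ is convex and continuous on $[0,1]$. At $\alpha_0=1-F(t_0)\in(0,1)$ we have $\Theta'=-t_0$ and $\Theta''=1/F'(t_0)$. On $[0,1]^2$ define

$$
\psi(\alpha,\beta)=\Theta(\alpha)+\Theta(\beta)+r\alpha\beta+\tau(\alpha+\beta).
$$

First choose $r$ with $1/F'(t_0)<r<\bar J$, and put $\tau=t_0-r\alpha_0>\tau_0$. On the diagonal, $\psi$ is convex and stationary at $(\alpha_0,\alpha_0)$, so it is minimal there. At this point the derivative in the direction $(1,-1)$ is zero, and the second derivative is $2/F'(t_0)-2r<0$. Hence the minimum $\psi^*$ over the square is strictly smaller than the minimum over the diagonal. All these strict inequalities persist when $(r,\tau)$ is moved slightly.

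As a function of $(r,\tau)$, the minimum $\psi^*$ is concave, and every minimizer yields the supergradient $(\alpha\beta,\alpha+\beta)$. Move $(r,\tau)$ slightly to a point where $\psi^*$ is differentiable. All minimizers then have the same sum and the same product. So there are exactly two, $(\alpha^*,\beta^*)$ and $(\beta^*,\alpha^*)$, and $g:=(\alpha^*-\beta^*)^2>0$.

Let $\Delta(\alpha,\beta)$ be the $\ell_1$-distance to the nearer minimizer, and put $\zeta=\varepsilon_0g/6$. By compactness there is a rational $\eta$ with $0<\eta<(\bar J-r)/4$ such that

$$
\psi-\psi^*\ge3\eta(\Delta-\zeta)\quad\text{on }[0,1]^2.\tag{12}
$$

*Joining the gadgets.* Given a cubic graph with $n_0$ vertices, define

$$
\Psi=\sum_v\psi(\alpha_v,\beta_v)+\eta\sum_{\text{edges }vv'}(\alpha_v\alpha_{v'}+\beta_v\beta_{v'}).
$$

If every pair $(\alpha_v,\beta_v)$ is one of the two minimizers, the choices define a cut. If this cut leaves $\ell$ edges uncut, then $\Psi=K+\eta g\ell$, where $K=n_0(\psi^*+3\eta\alpha^*\beta^*)$.

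For arbitrary pairs, round each to its nearer minimizer, and let $\ell$ refer to the resulting cut. Rounding changes the term of the edge $vv'$ by at most $\eta(\Delta_v+\Delta_{v'})$. Since the graph is cubic, (12) gives

$$
\Psi\ge K+\eta g\ell-3\eta\zeta n_0.\tag{13}
$$

For each vertex $v$, create two groups $A_v$ and $B_v$ of $N$ factories, so that $m=2Nn_0$. Put $r_{ik}=r/N$ between $A_v$ and $B_v$. For each edge $vv'$, put $r_{ik}=\eta/N$ between $A_v$ and $A_{v'}$, and between $B_v$ and $B_{v'}$. All other $r_{ik}$ are zero. With $u_i=1-w_i$, consider

$$
G(w)=\sum_ib_iw_i+\tau\sum_iu_i+\sum_{i<k}r_{ik}u_iu_k.\tag{14}
$$

In (14) we replace $r$ and $\tau$ by rational numbers so close that $G/N$ changes by at most $\eta\zeta n_0/2$, while still $\tau>\tau_0$ and $\bar r:=r+3\eta\le\bar J$. Here $J_{ik}=r_{ik}$, and every row sum equals $\bar r$.

Let $\alpha_v$ and $\beta_v$ be the fractions of closed factories in $A_v$ and $B_v$. Consider a group with empirical distribution function $F_N$. When a fraction $\alpha$ of it is closed, its least opening cost is $N\int_0^{1-\alpha}F_N^{-1}$. This differs from $N\Theta(\alpha)$ by at most

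$$
N\int_0^1|F_N^{-1}-F^{-1}|=N\int_0^\infty|F_N-F|.
$$

The expectation of the last integral tends to zero as $N\to\infty$, by dominated convergence.

By Markov's inequality and the uniform continuity of $\psi$, we can therefore fix $N$, independently of the graph, so that the following two statements hold together with probability at least $0.9$.

- Every binary $w$ satisfies $G(w)/N\ge\Psi-\eta\zeta n_0$.
- Some binary $w$ satisfies $G(w)/N\le K+\eta g\ell^*+\eta\zeta n_0$, where $\ell^*$ is the least possible number of uncut edges.

Take $\varepsilon=\eta\zeta/2$. If these statements hold and $G(w)\le\min G+\varepsilon m$, then (13) shows that the cut obtained from $w$ satisfies

$$
\ell\le\ell^*+6\zeta n_0/g=\ell^*+\varepsilon_0n_0.
$$

An algorithm that finds such a $w$ with probability $1/2$ thus finds such a cut with probability at least $0.4$. Repeating with fresh $b$ and keeping the best cut gives NP ⊆ BPP, and hence NP = RP.

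*Realization.* Give each factory a customer of its own with demand 1 and unit shortage cost $\tau$. For each pair with $r_{ik}>0$, add a shared customer with demand $r_{ik}/\bar r$. The shared demands of each factory then sum to 1. Demands are deterministic and holding costs are zero. Transportation is free between a factory and its own or shared customers, and prohibitively expensive otherwise.

In case (a), let $S_i=2$, and give the shared customers unit shortage cost $\bar r$. Then $\Phi(w)+bw=G(w)$.

In case (b), let $S_i=1$, and give the shared customers unit shortage cost $\tau+\bar r$. For binary $w$, it is optimal to serve every shared customer that has an open supplier, and to send the remaining output to the factories' own customers. So $\Phi(w)+bw$ equals $G(w)$ plus a constant.

It remains to show that the problem in (b) is binary. Fix all capacities except $Z_i=y$, and let $h(y)=\varphi(Z)+\tau y$. Additional capacity saves between $\tau$ and $\tau+\bar r$ per unit, so the slopes of $h$ lie in $[-\bar r,0]$. Hence

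$$
h(y)\ge(1-y)h(0)+yh(1)-\bar r\,y(1-y).
$$

The tangent to the convex function $y^{a-1}$ at $y=1$ gives $y^a\ge y+(1-a)y(1-y)$. Since $b_i(1-a)\ge\bar r$, the function $\varphi(Z)+b_iy^a$ lies on or above its chord, and is minimal at $y=0$ or $y=1$. The problem is therefore binary. Moreover, treating the factories one at a time turns any feasible solution into a binary one of no greater cost, in polynomial time. □

## 7. Relations to previously known methods

I. The method of Holmberg and Tuy [12], like that of Falk and Soland [6], subdivides rectangles and replaces the concave costs by secants. We retain their reduction to $m$ variables and their use of [STP] as the only subproblem. Reducing rectangles is a standard device in global optimization [16]. For fixed charges and depth 1, Algorithm 1 amounts to the classical tests for opening and closing a plant [14].

Subdivision alone does not give Theorem 1. Take $m$ unrelated factories with capacity 2 and fixed charges in $[1,2]$, each with one customer of demand 1 and shortage cost 3. Then $\kappa=0$. However, each coordinate that has not been subdivided leaves a gap of at least $1/2$, and subdivision at $z_i=1$ gives two rectangles with equal bounds. With a tolerance below $1/2$, the algorithm of [12] generates at least $2^m$ rectangles. Our results thus concern the difficulty of the problem itself, rather than the node counts of that algorithm.

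II. The closest earlier work is by Gamarnik, Goldberg and Weber [7]. They carried the correlation decay method of approximate counting [3, 21] over to optimization with random rewards. The idea of removing one variable and recursively estimating its effect on the optimal value is taken from this line of work. The bound on the probability that a random coefficient falls in a critical interval is familiar from [4], and $\kappa<1$ is a condition of Dobrushin's type [5].

Theorem 1 of [7] treats binary variables with pairwise interactions on a graph of bounded maximum degree $\Delta$. The node rewards are uniform on $[-I_1,I_1]$, and the edge rewards are independent and uniform on $[-I_2,I_2]$. It gives an additive approximation scheme when $5I_2(\Delta-1)^2<2I_1$. In that model $\kappa\le2\Delta I_2/I_1$. Our Theorem 2 therefore gives the exact optimum with high probability under a condition that is linear in $\Delta$ and weaker for all $\Delta\ge3$. It allows arbitrary edge rewards in $[-I_2,I_2]$, and its exponent does not depend on $\Delta$.

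The same paper treats independent sets with exponential weights. It proves tractability for degree at most 3 and hardness for sufficiently large degree, with a gap in between. Helmuth et al. [10] obtain counting and sampling algorithms for sparse Ising models with sufficiently strong random fields. These results do not cover continuous variables, dense interactions, or objectives that, like $\Phi$, are available only as optimal values. We know of no earlier matching upper and lower thresholds in the present setting.

III. Algorithm 2 uses many cheap samples and few expensive ones, as in multilevel Monte Carlo methods [8, 9] and their recursive versions [13]. Recursing only on undecided variables also occurs in the sampler of Anand and Jerrum [2]. The additional difficulty here is that the same vector $b$ appears in all branches of the recursion. The tolerances (8) serve to separate its randomness from that of the algorithm.

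Reducing maximum cut by means of bipartite gadgets with two phases follows Sly [18], who proved the hardness counterpart of [21]. In our gadget, the two phases arise from the order statistics of the production costs.

## 8. Illustrative examples

The cost coefficients in [12] are uniform on intervals of the form $[c,5c]$, and the experiments vary the scale $c$. For the following class we can describe the effect of this variation at every scale except one.

**Corollary 1.** *Fix $\tau$ and $\bar J$ with $0<\tau/5<\bar J/4$. Consider the uncapacitated problems in which each factory has a customer of its own with saving at least $\tau$, and the row sums of* (6) *are at most $\bar J$. Let the fixed charges be independent and uniform on $[c,5c]$, for a fixed rational $c>0$.*

*(a) If $c\le\tau/5$, it is optimal to open all factories.*

*(b) If $\tau/5<c<\bar J/4$, the class is hard to approximate in the sense of Theorem 3.*

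*(c) If $c>\bar J/4$, the exact optimum can be found in randomized polynomial time with probability at least $1-1/m$.*

*Proof.* In (a), each factory is paid for by its own customer. In (b), the density is $1/(4c)>1/\bar J$, and $t_0$ close to $5c$ gives $\tau_0\ge\tau$ in (11). In (c), $\kappa\le\bar J/(4c)<1$ and $\bar m=m$, so Theorem 2 applies. □

For a numerical example, let demand be exponential with mean 100, shortage cost $\xi=40$ and holding cost $h=5$. A customer at unit transportation cost 20 then yields the saving

$$
\sigma=100\Big(\xi-20-(h+20)\ln\frac{\xi+h}{h+20}\Big)\approx530.5.
$$

Suppose that each factory shares one such customer with each of six others, in an arbitrary pattern, and has its own customers with total saving 2000. Capacities do not bind. With fixed charges uniform on $[1000,5000]$ we get $\kappa=6\sigma/4000\approx0.80$.

The first round of the classical tests decides only the factories with $b_i<2000$, which is one quarter of them on average. Nevertheless, Theorem 2 applies to every network of this kind.

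## 9. Conclusions

We have shown that the production-transportation problem with random concave production costs has a computational threshold at $\kappa=1$. With $\kappa$ bounded below 1, polynomially many convex subproblems give any fixed additive accuracy relative to $\Gamma$. For comparable density bounds, the uncapacitated problem can then be solved exactly in polynomial time with high probability. Both conclusions fail for any bound above 1, unless NP = RP.

The hardness statement concerns the worst network for a given bound on $\kappa$, and particular networks may be easy well beyond the threshold. We have made no computational tests, and the constants of Algorithm 2 are far too large for direct use. The case $\kappa=1$ remains open. So does the question whether the quasi-polynomial bound in Theorem 1(b) can be made polynomial when capacities bind.
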